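# The Approximation Power of Local Coordinate Coding in High Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which functions a linear model on local coordinate codes can represent when the intrinsic dimension is large. For uniform data on the $m$-dimensional sphere and $N$ random anchor points, we show that the best linear model leaves a fraction
$$\frac{2}{2+m\,(1-N^{-2/m})^{\ell(\ell+m-1)/m}}+o(1)$$
of the energy of a spherical harmonic of degree $\ell$. The formula holds as $m\to\infty$, uniformly in $\ell$ and in $N\ge \exp(m^{2/5})$. A fixed degree $\ell\ge2$ therefore becomes representable at $\log N\asymp m^{1-1/\ell}$. At this size a typical data point is almost orthogonal to every anchor, bounds based on locality say nothing, and vector quantization captures only constants. We also prove a matching lower bound for arbitrary anchors and all piecewise linear codings with bounded cancellation.

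## 1 Introduction

Suppose that we want to learn a nonlinear function on a manifold of dimension $m$. Local coordinate coding (LCC), due to Yu and Zhang [20], writes each data point as a linear combination of nearby anchor points and fits a linear model to the coefficients. Its justification is a Taylor expansion. The expansion requires an $\epsilon$-cover of the manifold, and hence about $\epsilon^{-m}$ anchors. Once $m$ is moderately large, no practical dictionary has this size. With $e^{o(m)}$ anchors on a sphere, a typical point is at distance $\sqrt2-o(1)$ from all of them, so no code is local. Can a linear function of the code then represent anything nonlinear?

We show that it can, and we compute how much. Quadratic functions appear when $\log N$ passes $m^{1/2}$, cubic functions when it passes $m^{2/3}$, and so on. The mechanism is averaging. The code spreads its weight over $m+1$ anchors, each of which carries a weak trace of the target function. A linear model can amplify this trace by a factor of almost $\sqrt m$ before the fluctuations of the code overwhelm it. The same effect persists when the anchors are dense, where it improves the resolution by a factor $\sqrt{\log m}$.

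## 2 Approximation Power of Local Coordinate Coding

Let the data follow the uniform distribution $\sigma$ on the unit sphere $S^m\subset\mathbb R^d$, where $d=m+1$. We write $\|\cdot\|$ for the Euclidean norm and $\|f\|_2$ for the norm in $L^2(\sigma)$.

**Definition 2.1 (Local Coordinate Code).** Given a finite anchor set $C\subset S^m$, the code $\gamma(x)=[\gamma_v(x)]_{v\in C}$ solves
$$\min_{\gamma}\ \sum_{v\in C}|\gamma_v|\,\|v-x\|^2\qquad\text{subject to}\qquad \sum_{v\in C}\gamma_v v=x. \tag{1}$$
Among several solutions we take the one of least Euclidean norm. If there is none, we set $\gamma(x)=0$.

This is the small-penalty limit of the practical objective in [20, Section 4]. As in the experiments there, the coefficients may have either sign and need not sum to one.

**Definition 2.2 (Approximation Error).** For any coding $\gamma$ and $f\in L^2(\sigma)$, let
$$\mathrm{Err}(f,\gamma)=\inf_{w}\Big\|f-\sum_{v}w_v\gamma_v\Big\|_2^2 .$$

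Write $f=\sum_{\ell\ge0} f_\ell$, with $f_\ell$ in the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. Given $N$, define
$$\lambda_\ell=\frac{\ell(\ell+m-1)}{m},\qquad \rho=\sqrt{1-N^{-2/m}},\qquad \tau_\ell=m\rho^{2\lambda_\ell}.$$
Here $m\lambda_\ell$ is the Laplace eigenvalue of $\mathcal H_\ell$, and $\rho$ is the typical correlation between a point and its nearest anchors. Our main result is the following.

**Theorem 2.1 (Error Formula).** *There is a sequence $\epsilon_m\to0$ with the following property. Let $N\ge\exp(m^{2/5})$, and let $C$ be a Poisson process of intensity $N\sigma$. Then the code (1) satisfies, for every $f\in L^2(\sigma)$,*
$$\Big|\,\mathbb E_C\,\mathrm{Err}(f,\gamma)-\sum_{\ell\ge0}\frac{2}{2+\tau_\ell}\,\|f_\ell\|_2^2\Big|\le\epsilon_m\|f\|_2^2 .$$

Two cases are worth spelling out.

- **Few anchors.** Fix $\ell\ge2$ and $t>0$, and let $\log N=t\,m^{1-1/\ell}$. The relative squared error tends to $0$ in degrees below $\ell$, to $2/(2+(2t)^\ell)$ in degree $\ell$, and to $1$ in degrees above $\ell$.
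- **Many anchors.** If $\log N\gg m$, the code acts as an ideal low-pass filter with cutoff $\lambda_\ell\sim N^{2/m}\log m$.

The proof also explains the formula. For $f\in\mathcal H_\ell$, the linearization lemma of [20] uses the weights $w_v=f(v)$. Even when $\tau_\ell\to\infty$, these produce only the damped function $\rho^{\lambda_\ell-1}f$. Asymptotically optimal weights undo the damping:
$$w_v=\frac{\tau_\ell}{2+\tau_\ell}\,\rho^{1-\lambda_\ell}f(v).$$
This amplifies the noise of the code as well. When the coefficients are scaled to sum to one, their squares sum to about $2/m$, so the ratio of signal to noise is $\tau_\ell/2$.

## 3 Other Choices of Anchors

Anchors are usually learned from unlabeled data, so we ask whether a better choice would change the picture. Such a choice cannot depend on the orientation of $f$. We therefore consider $\mathrm{Err}_\ell(\gamma)$, the mean of $\mathrm{Err}(f,\gamma)$ over an orthonormal basis of $\mathcal H_\ell$. By Schur's lemma, a uniformly random rotation $O$ gives
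$$\mathbb E_O\,\mathrm{Err}(f\circ O,\gamma)=\sum_\ell \mathrm{Err}_\ell(\gamma)\|f_\ell\|_2^2. \tag{2}$$
The implied constants in the next two theorems are absolute.

**Theorem 3.1 (Vector Quantization).** *Let $N\ge m$, and let $\gamma$ consist of the indicator functions of a partition of $S^m$ into at most $N$ sets. Then, for all $\ell$,*
$$\mathrm{Err}_\ell(\gamma)\ge 1-O\big((\tau_\ell+1)/m\big).$$

Thus vector quantization (VQ) needs $\tau_\ell$ of order $m$, whereas LCC needs only $\tau_\ell\gg1$. In particular, VQ with $e^{o(m)}$ cells captures a vanishing fraction of every degree $\ell\ge1$.

**Definition 3.1 (Simplicial Coding).** Partition $\mathbb R^d$, up to boundaries, into cones that are each generated by $d$ linearly independent anchors in $S^m$. The associated *simplicial coding* expands $x$ in the generators of its cone. The intersections of the cones with $S^m$ are its *cells*. Its *cancellation* at $x$ is
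$$\Lambda(x)=\max_{s_v=\pm1}\Big\|\sum_v s_v\gamma_v(x)\,v\Big\| .$$

We always have $1\le\Lambda(x)\le\|\gamma(x)\|_1$. If the anchors of a cell have nonnegative inner products, which is a very weak form of locality, then $\Lambda=1$ on that cell.

**Theorem 3.2 (Arbitrary Anchors).** *Let $N\ge m$ and $1\le K\le m$. Every simplicial coding with at most $N$ anchors satisfies, for all $\ell$,*
$$\mathrm{Err}_\ell(\gamma)\ge 1-10\,\sigma\{\Lambda>K\}-O(K^2\tau_\ell+1/m).$$

Hence no simplicial coding with bounded cancellation improves on the threshold $\tau_\ell\asymp1$ of random anchors.

We can also drop the assumption on cancellation for codings obtained by lowering the objective in (1). For a simplicial coding, that objective equals $2\|\gamma(x)\|_1-2$. For random anchors, Section 7.3 gives $\|\gamma(x)\|_1\sim1/\rho$. Suppose that a simplicial coding does as well on average, or merely that $\int\|\gamma\|_1d\sigma=O(1/\rho)$. Take $K=M/\rho$ with $M\to\infty$ slowly. Since $\tau_{\ell+1}\le\rho^2\tau_\ell$, we obtain $\mathrm{Err}_{\ell+1}(\gamma)\to1$ whenever $\tau_\ell\to0$. Such a coding gains at most one degree over random anchors.

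## 4 Learning Theory

The coordinates of $x$ have size $m^{-1/2}$, so the natural Lipschitz constant for a function of order one is $\alpha\sqrt m$.

**Corollary 4.1 (Subexponentially Many Anchors Suffice).** *Fix an integer $k\ge2$, and take anchors as in Theorem 2.1 with $\log N=m^{1-1/k}\log m$. Suppose that $|y|\le1$ and that $f(x)=\mathbb E[y\mid x]$ is $\alpha\sqrt m$-Lipschitz. Let $\hat f$ be the least squares fit on the codes of $n\ge2$ independent labeled examples, truncated to $[-1,1]$. Then, as $m\to\infty$,*
$$\mathbb E\|\hat f-f\|_2^2\le\frac{8\alpha^2}{k+1}+O\Big(\frac{N\log n}{n}\Big)+o(1).$$

Indeed, given $C$, the risk is at most $8\,\mathrm{Err}(f,\gamma)+O(|C|\log n/n)$ by [9, Theorem 11.3]. We have $\tau_k\to\infty$, and $\sum_\ell \ell\|f_\ell\|_2^2\le\|\nabla f\|_2^2/m\le\alpha^2$. Theorem 2.1 now gives the bound.

## 5 Relationship to Other Work

The analyses of LCC in [20] and of its tangent refinement in [21] bound the error through the distances to the anchors. Dasgupta and Tosh [6] likewise use local smoothness to prove approximation results for random winner-take-all codes. Bounds of this kind do not reach $e^{o(m)}$ anchors on $S^m$.

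Nonnegative codes that sum to one and minimize the locality penalty are Delaunay barycentric coordinates; see Rajan [16] and Mueller, Murphy and Tasissa [14]. Belkin, Hsu and Mitra [3] observed that interpolation on a simplex damps label noise by the factor $2/(m+2)$. The constant $2$ in Theorem 2.1 has the same origin, although our noise comes from the anchors. Bonnet and O'Reilly [4] found the height of a typical facet of a random spherical polytope, which is asymptotically our $\rho$. Gorodzha, Hoehner and Kur [8] compare prescribed and free vertex heights in high dimension, for the approximation of a ball or paraboloid. We know of no earlier determination of the span of these codes in high dimension.

The closest result in form is that of Ghorbani, Mei, Misiakiewicz and Montanari [7], who showed that dense random features acquire degree $\ell$ at $N\approx m^\ell$. Their features are independent functions, while each $\gamma_v$ depends on the other anchors through (1). Table 1 compares the thresholds.

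| method | size needed for a fixed degree $\ell\ge2$ | source |
|---|---|---|
| VQ | $\log N\gtrsim m$ | Theorem 3.1 |
| LCC, weights $f(v)$ | $\log N\gg m$ | Section 2 |
| LCC, fitted weights | $\log N\gg m^{1-1/\ell}$ | Theorem 2.1 |
| dense random features | $\log N\approx\ell\log m$ | [7] |

*Table 1: Number of features needed for vanishing relative error on $S^m$.*

Two of our tools have classical models. Lemma 7.2 is a spherical version of the level-$k$ inequalities [15]. Lemma 7.3 plays the role of Wathen's mesh-independent bound on finite element mass matrices [19].

## 6 Conclusion

Local coordinate coding represents nonlinear functions long before its codes become local. On the sphere, its power in degree $\ell$ is governed by the single number $\tau_\ell$, and its advantage over VQ is a factor $m$ in signal-to-noise ratio.

Our results concern uniform data and exact reconstruction. The lower bound for arbitrary anchors covers simplicial codings, and we do not know whether it extends to all solutions of (1). The effect of a positive penalty parameter also remains open.

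## 7 Proofs

Throughout, $m$ is large. We drop the index $\ell$ from $\lambda$ and $\tau$, and put $\theta=(1-\rho^2)/\rho^2$. The notation $\lesssim$ hides absolute constants unless stated otherwise. A quantity is *negligible* if it is $O(m^{-k})$ for every $k$. We write $\|F\|_G^2=\int_G\|F\|^2d\sigma$.

Let $\Phi(x)$ list an orthonormal basis of $\mathcal H_\ell$, divided by $\sqrt{\dim\mathcal H_\ell}$. Then $\langle\Phi(x),\Phi(x')\rangle=P(\langle x,x'\rangle)$, where $P$ is the Gegenbauer polynomial determined by
$$(1-s^2)P''-msP'+m\lambda P=0,\qquad P(1)=1.$$
On $[-1,1]$ it satisfies $|P|\le1$ and $|P'|\le P'(1)=\lambda$; see [1] for the facts we use about these polynomials. With vector weights $w_v$,
$$\mathrm{Err}_\ell(\gamma)=\inf_w\Big\|\Phi-\sum_v\gamma_vw_v\Big\|_2^2 .$$
For $0\le h\le1$ and $r=\sqrt{1-h^2}$, we use the standard bounds
$$r^m/(4m)\le \mathrm{cap}(h):=\sigma\{x_1\ge h\}\le r^m. \tag{3}$$

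### 7.1 Proof of Theorem 3.1

**Lemma 7.1.** *Let $\ell\ge1$ and $0<t<1$, and suppose that $\kappa:=\lambda(1-t^2)/(mt^2)<1/4$. Then*
$$t^{(1+4\kappa)\lambda}\le P(t)\le t^\lambda,\qquad 0\le tP'(t)\le2\lambda P(t),\qquad \max_{|s|\le t}|P(s)|\le2t^\lambda .$$

*Proof.* The zeros of $P$ are real and symmetric. Hence $g(s)=sP'(s)/P(s)$ is nonincreasing to the right of the largest zero, and $g(1)=\lambda$. The differential equation gives
$$0\ge sg'=g-g^2+\frac{ms^2}{1-s^2}(g-\lambda).$$
For $s\ge t$ in this range, it follows that $g-\lambda\le\kappa g^2/\lambda$. This excludes the value $g=2\lambda$. By continuity, $P$ has no zero in $[t,1]$, and $\lambda\le g\le(1+4\kappa)\lambda$ there. The first two claims follow.

The even function $P^2+(1-s^2)P'^2/(m\lambda)$ has derivative $2(m-1)sP'^2/(m\lambda)$, so it increases on $[0,1]$. Its value at $t$ is at most $(1+4\kappa)P(t)^2$, which gives the last claim. ∎

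**Lemma 7.2.** *Let $N\ge m$, and let $\phi$ be a probability density with $\|\phi\|_2^2\le m^6N$. Then*
$$\Big\|\int\Phi\,\phi\,d\sigma\Big\|^2\lesssim\rho^{2\lambda}+m^{-10}.$$

*Proof.* Put $D=m^6N$ and $\rho_D^2=1-D^{-2/m}$, so that $\rho_D^2\le\rho^2\exp(12\theta\log m/m)$. Let $\lambda'=\min\{\lambda,10\log m/\log(1+\theta)\}$. Since $\theta\le m/(2\log m)$, we have $\lambda'\theta\lesssim m/\log m$. Therefore
$$\rho_D^{2\lambda}\le\rho_D^{2\lambda'}\lesssim\rho^{2\lambda'}=\max\{\rho^{2\lambda},m^{-10}\},$$
and it suffices to prove the lemma with $\rho_D$ in place of $\rho$.

We use the sharp Hardy–Littlewood–Sobolev inequality on the sphere [12, 2]. For $0<a<m/2$ and $p=m/(m-a)$, it states that
$$\iint\frac{\phi(x)\psi(x')}{(1-\langle x,x'\rangle)^{a}}\,d\sigma\, d\sigma\le Z_a\|\phi\|_p\|\psi\|_p,\qquad Z_a=\int(1-x_1)^{-a}d\sigma. \tag{4}$$
For $\psi=\phi$, the left side equals $Z_a\sum_k\frac{(a)_k}{(m-a)_k}\|\phi_k\|_2^2$, where $(a)_k$ is the rising factorial. By Hölder's inequality, $\|\phi\|_p^2\le D^{2a/m}=(1-\rho_D^2)^{-a}$.

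*Case $\ell\le100$.* Take $a=m/(2\log D)$. Since $\dim\mathcal H_\ell\ge(m)_\ell/\ell!$, we obtain
$$\Big\|\int\Phi\phi\Big\|^2=\frac{\|\phi_\ell\|_2^2}{\dim\mathcal H_\ell}\le\min\{1,\ e\,\ell!\,a^{-\ell}\}\lesssim\rho_D^{2\ell}\lesssim\rho_D^{2\lambda}.$$
The last step uses $\lambda-\ell\lesssim1/m$ and $\rho_D^2\ge1/m$.

*Case $\ell>100$.* If $\rho_D^{2\lambda}<m^{-10}$, enlarge $D$ until equality holds. Then $\rho_D^{-2}\le m^{1/10}$, and $\theta_D=\rho_D^{-2}-1$ satisfies $\lambda\theta_D\le10m^{1/10}\log m$.

Put $t=\rho_D^2+m^{-1/4}(1-\rho_D^2)$ and $a=\lfloor\sqrt m\rfloor$, so that $Z_a=\prod_{j=1}^a\frac{m-j}{m-2j}\lesssim1$. Let $x,x'$ be independent with density $\phi$. Markov's inequality and (4), with $\psi(x)=\phi(\pm x)$, give
$$\Pr(|\langle x,x'\rangle|>t)\lesssim(1-m^{-1/4})^a,$$
which is negligible. Lemma 7.1 applies at $t$. Up to a negligible term, we conclude that
$$\Big\|\int\Phi\phi\Big\|^2=\mathbb EP(\langle x,x'\rangle)\le2t^\lambda\le2\rho_D^{2\lambda}\exp(\lambda\theta_Dm^{-1/4})\lesssim\rho_D^{2\lambda}.\qquad∎$$

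For a partition into sets $A_j$, we have
$$1-\mathrm{Err}_\ell(\gamma)=\sum_j\sigma(A_j)\Big\|\frac1{\sigma(A_j)}\int_{A_j}\Phi\,d\sigma\Big\|^2.$$
Sets of measure below $1/(mN)$ contribute at most $1/m$. Lemma 7.2 applies to all the others, and Theorem 3.1 follows. ∎

### 7.2 Proof of Theorem 3.2

Fix a simplicial coding and extend it homogeneously to $\mathbb R^d$. Let $G$ be a union of cells, and let $\Pi_G$ be the orthogonal projection in $L^2(G)$ onto the functions $\sum_v\gamma_vw_v$. For the anchors used in $G$ and a vector-valued function $F$, put
$$p_v=\sigma(G\cap\{\gamma_v>0\}),\qquad \pi_v=\int_G\gamma_v\,d\sigma,\qquad F_v=\frac1{\pi_v}\int_GF\gamma_v\,d\sigma.$$

**Lemma 7.3.** *We have $p_v\le d\,\pi_v$, and*
$$\|\Pi_GF\|_G^2\le6d\int_G\Lambda(x)^2\max_{v:\,\gamma_v(x)>0}\|F_v\|^2\,d\sigma(x).$$

*Proof.* Let $X$ be a standard Gaussian vector, and first condition it to lie in one cone with generators $v_i$. The coordinates $t_i=\gamma_{v_i}(X)$ have density proportional to $\exp(-\|\sum t_iv_i\|^2/2)$ on the positive orthant. Put $\psi_i=t_i\langle v_i,X\rangle-1$. Integration by parts gives $\mathbb E[\psi_iH]=\mathbb E[t_i\,\partial H/\partial t_i]$ for every polynomial $H$. In particular,
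$$\mathbb E\psi_i=0,\qquad \mathbb E[\psi_it_j]=\delta_{ij}\mathbb Et_i,\qquad \mathbb E[\psi_i\psi_j]=\delta_{ij}+\langle v_i,v_j\rangle\,\mathbb E[t_it_j].$$
The first identity says that $\gamma_{v_i}(x)\langle v_i,x\rangle$ has mean $1/d$ on the cell. This gives $p_v\le d\,\pi_v$.

Now remove the conditioning. Define $A(X)=\sum_i\psi_iF_{v_i}$ on each cone of $G$, and $A=0$ elsewhere. For $g=\sum_v\gamma_vw_v$, the other two identities give
$$\mathbb E\langle A(X),g(X)\rangle=\mathbb E\|X\|\int_G\langle F,g\rangle\,d\sigma,$$
$$\mathbb E\|A(X)\|^2=\int_G\Big(\sum_{v:\,\gamma_v>0}\|F_v\|^2+d\sum_{u,v}\gamma_u\gamma_v\langle u,v\rangle\langle F_u,F_v\rangle\Big)d\sigma .$$
For a positive semidefinite matrix $M$ and vectors $a_u$ of norm at most one, the little Grothendieck inequality [17] states that
$$\sum M_{uv}\langle a_u,a_v\rangle\le\frac\pi2\max_{s_u=\pm1}\sum M_{uv}s_us_v.$$
The last integrand is therefore at most $3d\Lambda^2\max_{v:\gamma_v>0}\|F_v\|^2$. We finish by Cauchy–Schwarz, using $\mathbb E\|X\|^2=d\le2(\mathbb E\|X\|)^2$. ∎

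We also need Borell's lemma [5]. If $H$ is a seminorm and $H\le K$ with probability at least $2/3$ under a log-concave law, then $\mathbb EH^4\lesssim K^4$. Apply this to $X$ conditioned on a cone, and factor out the independent radius $\|X\|$. For every cell $T$ we obtain
$$\sigma(H\le K\mid T)\ge\tfrac9{10}\quad\Longrightarrow\quad\mathbb E_\sigma[H^4\mid T]\lesssim K^4. \tag{5}$$
By Markov's inequality, it follows that $\mathbb E_\sigma[H^4\mid T]\lesssim\mathbb E_\sigma[H^2\mid T]^2$.

**Lemma 7.4.** *Let $N\ge m$, $|C|\le2N$ and $1\le K\le m$. Suppose that $\Lambda\le K$ on at least nine tenths of every cell of $G$. Then*
$$\|\Phi-\Pi_G\Phi\|_G^2\ge\sigma(G)-O(K^2\tau+1/m).$$

*Proof.* As long as some anchor has $0<p_v<1/(mN)$, delete its cells from $G$. This removes measure at most $2/m$ and does not increase the left side.

On each cone $\Lambda$ is a seminorm, so its mean square on a remaining cell is $O(K^2)$ by (5). Since $\gamma_v\le\Lambda$, the density $\phi=\gamma_v1_G/\pi_v$ satisfies
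$$\|\phi\|_2^2\lesssim K^2p_v/\pi_v^2\le K^2d^2/p_v\lesssim m^5N.$$
Lemmas 7.2 and 7.3 now give $\|\Pi_G\Phi\|_G^2\lesssim K^2m(\rho^{2\lambda}+m^{-10})$. Since $\|\Phi\|_G^2=\sigma(G)$, the claim follows. ∎

The cells that violate the hypothesis of Lemma 7.4 have total measure at most $10\,\sigma\{\Lambda>K\}$. Taking $G$ to be the union of the other cells proves Theorem 3.2. ∎

### 7.3 The Code of a Random Point

From now on, $C$ is as in Theorem 2.1 and $x\sim\sigma$ is independent of $C$. Note that $\rho^{-2}=1+\theta\le m^{3/5}$.

Let $\mathcal E$ be the event that the convex hull of $C$ contains the ball of radius $m^{-1/2}$ about the origin. Since $\mathrm{cap}(2m^{-1/2})\gtrsim1$, a union bound over an $m^{-1/2}$-net gives $\Pr(\mathcal E^c)\le(3\sqrt m)^de^{-cN}$, which is negligible.

We call anchors $v_0,\dots,v_m$ *the simplex of $x$* if two conditions hold. Their cone contains $x$ in its interior, and all other anchors lie strictly on the origin's side of their affine hull. Such a set is the facet through which the ray from $0$ to $x$ leaves the convex hull, so it is unique. On $\mathcal E$ it exists almost surely. We label its vertices at random.

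Write the affine hull as $\{\langle\nu,\cdot\rangle=h\}$ with $\|\nu\|=1$ and $h>0$. Put
$$r=\sqrt{1-h^2},\qquad Y=Nr^m,\qquad v_i=h\nu+ru_i,$$
where the $u_i$ are unit vectors orthogonal to $\nu$. Let $U$ be the matrix with columns $u_i$. The ray meets the simplex at a point $z=\sum b_iv_i$, with $b_i>0$ and $\sum b_i=1$. With $\bar u=\sum b_iu_i$, we have $\|z\|^2=h^2+r^2\|\bar u\|^2$.

Set $\gamma^+_{v_i}(x)=b_i/\|z\|$, and let the other coefficients vanish. On $\mathcal E$ this is a simplicial coding, with $\Lambda\le\|\gamma^+\|_1\le\sqrt m$.

For a large absolute constant $K_0$, we call the simplex *regular* if

- (a) $1/2\le Y\le m^3$;
- (b) $\|U\|_{\rm op}\le K_0$;
- (c) $\|b\|\le K_0(\sqrt m+\theta)/m$;
- (d) $|\langle u_i,\bar u-b_iu_i\rangle|\le m^{-1/6}\|\bar u-b_iu_i\|$ for all $i$.

These conditions imply $\|\bar u\|\lesssim\|b\|\lesssim m^{-2/5}$, and
$$r^2\sim1-\rho^2,\qquad h=\rho\Big(1+O\Big(\frac{\theta\log m}{m}\Big)\Big),\qquad\|z\|\sim\rho,\qquad\Lambda(x)\le\frac{h+K_0\|b\|}{\|z\|}\le2. \tag{6}$$

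**Lemma 7.5.** *Outside an event of negligible probability, $\mathcal E$ holds, the simplex of $x$ is regular, and $\gamma(x)=\gamma^+(x)$. Moreover, $\mathbb E[\|\gamma(x)\|_1^4;\mathcal E]\lesssim m^2$.*

*Proof.* Let $\Delta(u)$ be the volume of the simplex with vertices $u_i$. By the spherical Blaschke–Petkantschin formula [13], the measure $\sigma^{\otimes d}$ has density proportional to $r^{m^2-2}\Delta(u)$ in the variables $(\nu,h,u)$. Radial projection gives $d\sigma(x)\propto h\|z\|^{-d}r^m\Delta(u)\,db$. By the Mecke formula [10], the simplex of $x$ therefore has density proportional to
$$Y^m\,e^{-N\mathrm{cap}(h)}\,\Delta(u)^2\,\|z\|^{-d} \tag{7}$$
in the variables $(\nu,Y,u,b)$.

*Condition (a).* Condition on $(u,b)$ and on $h\ge m^{-1/2}$. The derivative of $\log\|z\|^{-d}$ with respect to $\log Y$ then lies in $[0,d]$. Use (3) and compare with the mass of the interval $[1,2]$. The conditional density of $Y$ is at most $e^2Y^m$ on $(0,1)$ and at most $e^2Y^{2m+1}e^{-Y/(4m)}$ on $(1,\infty)$. Hence (a) fails with negligible probability, and $\mathbb E[Y;\mathcal E]\lesssim m^3$.

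*Conditions (b)–(d).* Let $\mathbb P_0$ be the law under which $b$ is uniform and $u$ is independent of $b$, with density proportional to $\Delta(u)^2$. We first estimate the three failure probabilities under $\mathbb P_0$.

The density of $u$ is $\det(M)^2/d!$, where $M$ has columns $(1,\sqrt m\,u_i)$. By Hadamard's inequality it is at most $e^d$. For independent uniform $u_i$ and large $K_0$, condition (b) fails with probability at most $e^{-2d}$ [18, Theorem 5.39]. Under $\mathbb P_0$ it thus fails with probability at most $e^{-d}$.

Next, $b$ is a vector of independent exponential variables divided by their sum. Exponential concentration of the Euclidean norm of that vector [11] gives $\|b\|\lesssim(\sqrt m+s)/m$, except with probability $O(e^{-s}+e^{-cm})$.

Finally, given the other variables, the density $q$ of $u_i$ is the square of an affine function. Such a density satisfies
$$q\le d,\qquad \int q^2\le3. \tag{8}$$
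Hence (d) fails with probability at most $2d^2\exp(-m^{2/3}/2)$.

Given $h$ satisfying (a), the true law of $(u,b)$ has density proportional to $(1+r^2\|\bar u\|^2/h^2)^{-d/2}$ with respect to $\mathbb P_0$. We have $\|\bar u\|^2\lesssim1/m$ with $\mathbb P_0$-probability at least $1/2$, so this density is at most $2e^{O(\theta)}$. Since $\theta\le m^{3/5}$, all three failure probabilities remain negligible if we take $s$ to be a large multiple of $\sqrt m+\theta$.

*Signs.* Put $y=\nu/h$. Every anchor satisfies $2\langle y-x,v\rangle\le\|v-x\|^2$, with equality exactly at the $v_i$. The inequality $-2\langle y-x,v\rangle<\|v-x\|^2$ is equivalent to
$$\langle2x-y,v\rangle<1. \tag{9}$$
Suppose that (9) holds for all anchors. Then every feasible code in (1) costs at least $2\langle y-x,x\rangle$, with equality only for $\gamma^+(x)$.

The vertices $v_i$ satisfy (9) because $v_i\ne x$. For a regular simplex,
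$$\|2x-y\|^2=h^{-2}-4(\|z\|^{-1}-1)\le h^{-2}-\frac{2r^2(1-\|\bar u\|^2)}{\|z\|}\le h^{-2}-\frac{r^2}{h}.$$
Thus (9) can fail only in a cap whose height $h'$ satisfies $1-h'^2\le r^2(1-h^3)$. Given $x$ and its simplex, the other anchors form a Poisson process of intensity at most $N\sigma$. The expected number in this cap is at most $m^3e^{-mh^3/2}$. This is negligible, since $h\gtrsim m^{-3/10}$.

*The moment bound.* On $\mathcal E$, the code $\gamma^+(x)$ costs $2(\|z\|^{-1}-1)\le2\sqrt m\,r^2$. With $\delta=N^{1/m}\mathrm{dist}(x,C)$, it follows that $\|\gamma(x)\|_1\le2\sqrt m\,Y^{2/m}\delta^{-2}$. By (3), $\Pr(\delta\le s)\le s^m$ for $s\le1$. Cauchy–Schwarz and the bound on $\mathbb E[Y;\mathcal E]$ complete the proof. ∎

### 7.4 Signal and Noise

In this subsection we consider a sequence of triples $(m,N,\ell)$ with $m\to\infty$, $\ell\ge2$ and $\tau\to\tau_*\in(0,\infty]$. Constants may depend on $\tau_*$. Since $\rho^{-2\lambda}\lesssim m$ and $\lambda\ge2$, we have
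$$\rho^{-2}=1+\theta\lesssim\sqrt m,\qquad\lambda\theta\lesssim\sqrt m\log m. \tag{10}$$
In particular, a regular simplex has $\|\bar u\|\lesssim\|b\|\lesssim m^{-1/2}$. Let $\mathcal R$ be the event that the simplex of $x$ exists and is regular. Define
$$J(x)=\rho^{1-\lambda}\sum_v\gamma^+_v(x)\Phi(v).$$
On $\mathcal E\cup\mathcal R$ we have $\|J\|\lesssim m$.

**Lemma 7.6.** *We have $\mathbb E[\langle\Phi(x),J(x)\rangle;\mathcal R]\to1$ and $\mathbb E[\|J(x)\|^2;\mathcal R]\to1+2/\tau_*$.*

*Proof.* On $\mathcal R$, Lemma 7.1 applies at $t=h$ with $\kappa\lesssim m^{-1/2}\log m$. Together with (6) and (10), it gives $P(h)\sim\rho^\lambda$.

Let $L_k$ be the Gegenbauer polynomials of $S^{m-1}$, normalized by $L_k(1)=1$. The addition formula [1] states that $P(h^2+r^2s)=\sum_{k\ge0}c_kL_k(s)$, where
$$c_k\ge0,\qquad\sum_k c_k=1,\qquad c_0=P(h)^2,\qquad c_1=r^2P'(h)^2/\lambda.$$
The vector $\Psi(u)=\Phi(h\nu+ru)-P(h)\Phi(\nu)$ is orthogonal to $\Phi(\nu)$, and
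$$\langle\Psi(u),\Psi(u')\rangle=\sum_{k\ge1}c_kL_k(\langle u,u'\rangle).$$

We have $L_1(s)=s$. Laplace's formula gives $L_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $S^{m-2}$. Hence $|L_k(s)|\le s^2+1/(m-1)$ for $k\ge2$. By (b), both $\|\bar u\|^2$ and $\sum_{i,j}b_ib_j\langle u_i,u_j\rangle^2$ are at most $K_0^2\|b\|^2$. Therefore $\xi=\sum_ib_i\Psi(u_i)$ satisfies
$$\|\xi\|^2\le K_0^2\|b\|^2+\frac1{m-1}\lesssim\frac1m. \tag{11}$$

Uniformly on $\mathcal R$, we now have
$$J(x)=(1+o(1))\,\Phi(\nu)+(1+o(1))\sqrt{m/\tau}\;\xi,$$
$$\|\Phi(x)-\Phi(\nu)\|^2\le2\lambda(1-h/\|z\|)\lesssim\lambda\theta/m\to0 .$$
This proves the first claim, and the second when $\tau_*=\infty$. It remains to show that $\mathbb E[m\|\xi\|^2;\mathcal R]\to2$ when $\tau_*<\infty$. In that case $c_0\lesssim1/m$, and Lemma 7.1 gives $c_1\lesssim\lambda\theta/m\to0$.

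We single out one vertex. Put $s=b_0/(1-b_0)$ and $b'_j=b_j/(1-b_0)$ for $j\ge1$. Define $z',\bar u',\xi'$ in the same way as $z,\bar u,\xi$, using the weights $b'$. By symmetry,
$$\mathbb E[m\|\xi\|^2;\mathcal R]=md\;\mathbb E\big[(1-c_0)b_0^2+b_0(1-b_0)\langle\Psi(u_0),\xi'\rangle;\mathcal R\big]. \tag{12}$$
At negligible cost, replace $\mathcal R$ by the larger event $\mathcal R'$ on which (a) holds, $\|(u_1,\dots,u_m)\|_{\rm op}\le K_0$, $\|b'\|\le2K_0(\sqrt m+\theta)/m$, and
$$u_0\in\Omega:=\{u:|\langle u,\bar u'\rangle|\le m^{-1/6}\|\bar u'\|\}.$$

Condition on $\mathcal R'$ and on $(\nu,h,u_1,\dots,u_m,b')$. We have $z=(z'+sv_0)/(1+s)$ and $db\propto(1+s)^{-d}\,ds\,db'$. By (7), the pair $(s,u_0)$ has density proportional to
$$q(u_0)\,1_\Omega(u_0)\,\big(1+2\omega s+s^2/\|z'\|^2\big)^{-d/2},\qquad\omega=\frac{h^2+r^2\langle u_0,\bar u'\rangle}{h^2+r^2\|\bar u'\|^2},$$
where $q$ is as in (8). Here $\int_\Omega q\to1$. By (10), $\omega=1+O(m^{-1/6})$ on $\Omega$, and $\omega^2\le\|z'\|^{-2}\lesssim\sqrt m$.

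Substitute $s=t/d$. The last factor of the density tends to $e^{-t}$, uniformly in the other variables, and is bounded by $(1+t/20)^{-10}$. Dominated convergence gives, for the conditional expectations,
$$d^2\,\mathbb Eb_0^2\to2,\qquad d\,\mathbb E\big[b_0|\langle\Psi(u_0),\xi'\rangle|\big]\lesssim\int q(u)\,|\langle\Psi(u),\xi'\rangle|\,du .$$

For uniform $u$, the second moment matrix of $\Psi(u)$ has nonzero eigenvalues $c_k/n_k$ with $k\ge1$, where $n_k$ is the dimension of the harmonics of degree $k$ on $S^{m-1}$. Since $n_1=m$ and $n_k\ge m^2/2$ for $k\ge2$, all of them are $o(1/m)$. Also $\|\xi'\|^2\lesssim1/m$, as in (11). By Cauchy–Schwarz and (8), the last integral is $o(1/m)$. Hence (12) tends to $2$. ∎

Lemma 7.6 determines the best multiple of $J$. The next lemma shows that its residual is almost orthogonal to every individual feature, so that other weights cannot do better.

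**Lemma 7.7.** *There are nonrandom numbers $a_*\to(1+2/\tau_*)^{-1}$ such that, for $R=\Phi-a_*J$, the following quantity is negligible:*
$$\mathbb E\Big[\sum_{v\in C}\Big\|\int R\,\gamma^+_v\,d\sigma\Big\|;\ \mathcal E\Big].$$

*Proof.* Put $\eta=1-\rho^2$ and $h_1=\rho\sqrt{1-\eta/100}$, and let $W_x=\{v\in S^m:\langle v,x\rangle\ge h_1\}$. On $\mathcal R$, condition (d) gives $\langle u_i,\bar u\rangle\ge-O(m^{-2/3})$. Since $\theta\lesssim\eta\sqrt m$, we obtain
$$\langle v_i,x\rangle=\frac{h^2+r^2\langle u_i,\bar u\rangle}{\|z\|}\ge\rho\big(1-O(\theta m^{-2/3})\big)\ge h_1 .$$
Thus a regular simplex of $x$ lies in $W_x$.

Let $\tilde\gamma(x)$ be the code $\gamma^+(x)$ computed from $C\cap W_x$, if $x$ has a regular simplex in that set. Otherwise let $\tilde\gamma(x)=0$. Then $\|\tilde\gamma\|_1\le\sqrt m$ always, and $\tilde\gamma=\gamma^+$ on $\mathcal R$. Define $\tilde J$ from $\tilde\gamma$, and put
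$$a_*=\mathbb E\langle\Phi,\tilde J\rangle/\mathbb E\|\tilde J\|^2,\qquad \tilde R=\Phi-a_*\tilde J.$$
All these quantities are bounded by $m^{O(1)}$. By Lemmas 7.5 and 7.6, $a_*$ has the stated limit, and it suffices to prove the claim for $\tilde R$ and $\tilde\gamma$.

Fix $v\in S^m$, and let $Z=N\int\tilde R\,\tilde\gamma_v\,d\sigma$, computed for the anchor set $C\cup\{v\}$. By the Mecke formula and rotation invariance, the quantity to be bounded is at most $\mathbb E\|Z\|$. The vector $\mathbb EZ$ is invariant under the rotations that fix $v$, so it is a multiple of $\Phi(v)$. The Mecke formula also gives
$$\langle\mathbb EZ,\Phi(v)\rangle=\rho^{\lambda-1}\,\mathbb E\langle\tilde R,\tilde J\rangle=0.$$
Hence $\mathbb EZ=0$.

The integrand of $Z$ vanishes unless $x\in W_v$, and it depends on $C$ only through $C\cap W_x$. Its values at $x$ and $x'$ become independent if we delete the points of $C$ in $W_x\cap W_{x'}$. Therefore
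$$\mathbb E\|Z\|^2\le m^{O(1)}N^2\iint_{W_v\times W_v}\min\{1,\ N\sigma(W_x\cap W_{x'})\}\,d\sigma\,d\sigma .$$

Define $t>0$ by $1-t^2=\eta(1-\rho^2/2)$. Since $N\eta^{m/2}=1$, the bound (3) gives
$$N\sigma(W_v)\le e^{m\rho^2/200},\qquad N\,\mathrm{cap}(t)\le e^{-m\rho^2/4}.$$
Suppose that $\langle x,x'\rangle\le t$. Then $W_x\cap W_{x'}$ is empty or lies in a cap in the direction $x+x'$, of squared height at least
$$\frac{2h_1^2}{1+t}\ge h_1^2(1+\eta/8)\ge\rho^2(1+\eta/10).$$
In that case $N\sigma(W_x\cap W_{x'})\le e^{-m\rho^2/20}$. Splitting the double integral at $\langle x,x'\rangle=t$, we find
$$\mathbb E\|Z\|^2\le m^{O(1)}\big(e^{m\rho^2(1/100-1/20)}+e^{m\rho^2(1/200-1/4)}\big).$$
This is negligible, because $m\rho^2\gtrsim\sqrt m$. ∎

### 7.5 Proof of Theorem 2.1

The law of the code is rotation invariant. By (2), it suffices to show that $\mathbb E\,\mathrm{Err}_\ell(\gamma)-2/(2+\tau)\to0$ along every admissible sequence $(m,N,\ell)$ with $m\to\infty$. Passing to a subsequence, we may assume that $\tau\to\tau_*\in[0,\infty]$, and that $\ell=0$, $\ell=1$ or $\ell\ge2$ throughout.

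If $\ell\le1$, then $\tau_*=\infty$. On $\mathcal E$, linear functions are reproduced exactly. The constant $1$ is approximated in mean square by the weights $w_v=\rho$, by (6) and Lemma 7.5. We may therefore assume that $\ell\ge2$.

*Upper bound.* We always have $\mathrm{Err}_\ell\le1$, so we may assume that $\tau_*>0$ and restrict to $\mathcal E$. Use the weights $w_v=a_*\rho^{1-\lambda}\Phi(v)$. By Lemma 7.5 and Cauchy–Schwarz, the event that $\mathcal R$ fails or $\gamma\ne\gamma^+$ contributes negligibly. Lemma 7.6 then gives
$$\mathbb E\,\mathrm{Err}_\ell(\gamma)\le1-2a_*+a_*^2(1+2/\tau_*)+o(1)=\frac2{2+\tau_*}+o(1).$$

*Lower bound.* We may assume that $\tau_*<\infty$, and we work on $\mathcal E$. Let $B$ be the set of points whose simplex is not regular or at which $\gamma\ne\gamma^+$. Let $G$ be the union of the cells of $\gamma^+$ in which $B$ has relative measure at most $1/m$. Then $\sigma(G^c)\le m\,\sigma(B)$, which has negligible mean.

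Let $w$ be optimal for $\gamma$, and put $g=\sum_v\gamma_v^+w_v$. Outside $B$, this function agrees with an orthogonal projection of $\Phi$, so $\|g\|_{G\setminus B}\le1$. On each cone, $\|g(\cdot)\|$ is a seminorm. Thus (5) and Cauchy–Schwarz give $\|g\|^2_{G\cap B}\lesssim m^{-1/2}\|g\|_G^2$, and hence $\|g\|_{G\cap B}=o(1)$. With $\Pi_G$ the projection for the coding $\gamma^+$, it follows that
$$\mathrm{Err}_\ell(\gamma)\ge\|\Phi-g\|_{G\setminus B}^2\ge\|\Phi-\Pi_G\Phi\|_G^2-o(1). \tag{13}$$

Suppose first that $\tau_*=0$. We have $|C|\le2N$ with probability tending to one, and by (6), Lemma 7.4 then applies with $K=2$. The mean of the right side of (13) therefore tends to $1$.

Now suppose that $\tau_*>0$. Since $J$ lies in the range of $\Pi_G$,
$$\|\Phi-\Pi_G\Phi\|_G^2=\|R\|_G^2-\|\Pi_GR\|_G^2.$$
By Lemma 7.6, the mean of the first term tends to $2/(2+\tau_*)$. For the second term, apply Lemma 7.3 with $\Lambda\le\sqrt m$, $p_v\le d\,\pi_v$ and $\sup_x\|R(x)\|\lesssim m$. This gives
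$$\|\Pi_GR\|_G^2\le6dm\sum_vp_v\|R_v\|^2\le m^{O(1)}\Big(\sum_v\Big\|\int R\,\gamma_v^+\,d\sigma\Big\|+\sigma(G^c)\Big).$$
Its mean is negligible by Lemma 7.7. Together with (13), this completes the proof. ∎
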